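\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Parameter-free Clipping Jumps at $(L_0,L_1)$-Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clipped gradient descent can converge at a rate that ignores the global smoothness constant, provided its steps are clipped at the right length. A model with $m$ differently scaled layers has $m$ such lengths, and a grid over them has size exponential in $m$. We determine, up to logarithmic factors, what it costs not to know them in convex optimization with exact gradients. Suppose that, after an unknown rescaling of each layer, $\|\nabla^2 f\|\le 1+\|\nabla f\|^p$ and a minimizer lies within distance $R$. The number of oracle calls needed for accuracy $\epsilon$ is
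\[
\widetilde\Theta\big(R/\sqrt\epsilon+m\big)\ \text{ if } p\le1,
\qquad
\widetilde\Theta\big(R/\sqrt\epsilon+mR^2\big)\ \text{ if } p>1 .
\]
Thus $(L_0,L_1)$-smoothness is the last exponent at which tuning has only an additive cost. Beyond it, every method needs $\Omega(m)$ times as many calls as tuned clipped gradient descent to reach constant accuracy, even if it is randomized and knows the optimal value. Conversely, a factor $\widetilde\cO(m)$ suffices to match the guarantee of tuned clipping on every differentiable convex function. One parameter-free method attains all our upper bounds.
\end{abstract}

\section{Introduction}
Our subject is the problem
\begin{equation}
\min_{x\in\R^d} f(x),\qquad x=(x^{(1)},\dots,x^{(m)})\in\R^{d_1}\times\dots\times\R^{d_m},
\end{equation}
where $f$ is convex and differentiable, with a minimizer $x^\star$ and minimum $f^\star$. We call the blocks $x^{(j)}$ layers. Their widths may be arbitrarily large.

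When the curvature of $f$ grows with its gradient, clipping frees gradient descent from the global smoothness constant $L$ \cite{zhang}. It also adds a hyperparameter. Takezawa et al.\ \cite{takezawa} pointed out that parameter-free optimization had concentrated on the stepsize, although grid search is most expensive when there are several hyperparameters. They showed that, under $(L_0,L_1)$-smoothness, the Polyak stepsize does the work of both a tuned stepsize and a tuned clipping threshold. They also gave a slower variant that needs only a lower bound on $f^\star$.

Later work improved these rates and nearly settled the complexity for known constants \cite{gorbunov,vankov,tyurin,borodich,everest}. These results concern one fixed norm, and hence a constant number of hyperparameters. Layers need not share a scale, however, and then each layer needs its own clipping radius. This is the regime in which grid search becomes impossible.
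\textit{How many oracle calls does it cost to find $m$ clipping radii, and is $(L_0,L_1)$-smoothness needed to make this cheap?}

We answer both questions. First, if the curvature may grow like $\|\nabla f\|^p$ for some $p>1$, then tuning costs as much as $\Omega(m)$ complete runs of tuned clipped gradient descent (Theorem~\ref{thm:lower}). Second, $\widetilde\cO(m)$ runs suffice, with no assumption on the curvature (Theorem~\ref{thm:search}). Third, for $p=1$ the factor $m$ disappears: the accelerated rate for the best scales is attained up to an absolute constant, and $m$ enters only an additive term (Theorem~\ref{thm:accel}). Together these results give the complexity for every exponent $p$ (Theorem~\ref{thm:main}).

\section{Preliminary}
\subsection{Layer scales \& generalized smoothness}
The initial point is $0$. An oracle call at $x$ returns $f(x)$ and $\nabla f(x)$, and the output of a method counts as one of its queries. An \emph{$\epsilon$-solution} is a point with $f(x)-f^\star\le\epsilon$.

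We write $\|\cdot\|$ for the Euclidean norm. A vector of scales $\theta\in(0,\infty)^m$ defines a norm, its dual norm, and a preconditioner:
\[
\|x\|_\theta^2=\sum_j\frac{\|x^{(j)}\|^2}{\theta_j},\qquad
|g|_\theta^2=\sum_j\theta_j\|g^{(j)}\|^2,\qquad
P_\theta g=(\theta_jg^{(j)})_{j\le m}.
\]
The following condition says that the generalized smoothness of \cite{zhang,li} holds once the layers are rescaled.

\begin{assumption}[Smoothness with exponent $p>0$]\label{as:p}
The function $f$ is $C^2$, and for some scales $\theta^\star$ and all $x,h$,
\[
\ip{\nabla^2f(x)h}{h}\le\big(L_0+L_1|\nabla f(x)|_{\theta^\star}^p\big)\|h\|_{\theta^\star}^2 .
\]
\end{assumption}

Multiplying $f$ and $\theta^\star$ by constants turns any $L_0,L_1>0$ into $L_0=L_1=1$. We call this the \emph{normalized} assumption. The case $p=1$ is $(L_0,L_1)$-smoothness, which we use only through the descent inequality
\begin{equation}\label{eq:descent}
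f(y+h)\le f(y)+\ip{\nabla f(y)}{h}+\frac{L_0+L_1|\nabla f(y)|_{\theta^\star}}{2}\|h\|_{\theta^\star}^2
\quad\text{whenever } L_1\|h\|_{\theta^\star}\le1 .
\end{equation}
The first-order definition in \cite{takezawa} gives \eqref{eq:descent} by integration. Assumption~\ref{as:p} with $p=1$ gives it with $(2L_0,2L_1)$ in place of $(L_0,L_1)$ \cite[Lemmas 2.5 and 2.6]{vankov}.

Throughout, $R\ge\|x^\star\|_{\theta^\star}$, and $\Lambda\ge2$ is any number such that
\[
m,\ L_0,\ L_1,\ f(0)-f^\star\le e^\Lambda,\qquad R,\ \epsilon,\ \theta^\star_j\in[e^{-\Lambda},e^\Lambda].
\]
A tilde over $\cO$ or $\Theta$ hides powers of $\Lambda$.

\subsection{Clipped gradient descent with tuned scales}
In the rescaled variables, clipped gradient descent reads
\begin{equation}\label{eq:clip}
x_{t+1}=x_t-\frac{P_\theta\nabla f(x_t)}{\max\{c,\ |\nabla f(x_t)|_\theta\}} .
\end{equation}
Layer $j$ has stepsize $\theta_j/c$, and it never moves farther than its \emph{clipping radius} $\sqrt{\theta_j}$ in one step. We call $\theta$ \emph{$(n,\epsilon)$-admissible} if $\|x^\star\|_\theta^2\le n$ and every $x$ with $\|x-x^\star\|_\theta\le1$ is an $\epsilon$-solution. The classical argument for normalized steps \cite[Section 3.2]{nesterov} gives our benchmark.

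\begin{proposition}\label{prop:tuned}
Let $\theta$ be $(n,\epsilon)$-admissible. If $x$ is not an $\epsilon$-solution and $g=\nabla f(x)$, then
\begin{equation}\label{eq:margin}
\ip{g}{x-x^\star}\ge\max\{\epsilon,|g|_\theta\}.
\end{equation}
Consequently, \eqref{eq:clip} with $c=\epsilon$ visits an $\epsilon$-solution within $n$ steps.
\end{proposition}
\begin{proof}
Convexity gives $\ip{g}{x-x^\star}\ge\epsilon$. The point $w=x^\star+P_\theta g/|g|_\theta$ has $f(w)<f(x)$, so $\ip{g}{x-w}\ge0$. This proves \eqref{eq:margin}. Expanding the square shows that each step from such a point lowers $\|x_t-x^\star\|_\theta^2$ by at least $1$.
\end{proof}

Under the normalized assumption, $\epsilon\theta^\star$ is $(R^2/\epsilon,\epsilon)$-admissible for every $\epsilon\le1/16$ (Lemma~\ref{lem:local}). Tuned clipping therefore needs at most $R^2/\epsilon$ steps, whatever $p$ and $L$ are.

\section{Lower bound for unknown clipping radii}
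For $p>1$, no method can match this benchmark without knowing the scales. Appendix~\ref{app:lower} contains the proof.

\begin{theorem}\label{thm:lower}
For every $p>1$ there is a constant $C_p$ with the following property. For all integers $m,n\ge1$ there are layer widths such that, for every randomized method making at most $mn/20$ queries, some convex $f$ and some scales $\theta^\star$ satisfy:
\begin{enumerate}
\item[(i)] the normalized Assumption~\ref{as:p} holds, $f^\star=0$, and $\|x^\star\|_{\theta^\star}^2\le C_pn$;
\item[(ii)] $f$ is $L$-smooth, and $d$, $L$, $f(0)$, $\theta_j^\star$ and $1/\theta_j^\star$ are all at most $(2mn)^{C_p}$;
\item[(iii)] with probability at least $1/2$, every query $x$ has $f(x)\ge1$.
\end{enumerate}
\end{theorem}

On the same function, tuned clipped gradient descent reaches accuracy $1/16$ in $16C_pn$ steps. The method in the theorem may know $f^\star$, as the Polyak stepsize does. It may even know $\theta^\star$ up to a permutation of the layers. By (ii), the loss is not caused by exponentially large constants.

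In the hard instance, the method must advance in some layer, and each layer resists with about $n$ hidden linear constraints. In one layer these constraints leave room for a large ball of solutions. The other layers are dead ends, but this shows only after all their constraints have been found. A query finds at most two constraints on average, however it is spread over the layers.

The exponent matters when this picture is turned into a smooth function. For $p>1$, the solution of $u'=1+u^p$ blows up within a bounded distance. The gradient can therefore be so large outside the ball of solutions that Assumption~\ref{as:p} permits nearly polyhedral level sets there.

\section{Making layer-wise clipping parameter-free}
\subsection{A center for parameters and hyperparameters}\label{sec:center}
Our methods treat the hyperparameters by averaging, as the center-of-gravity method does. They treat the parameters by projection, as the Polyak step does.

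Let $\cH$ be a bounded open box of \emph{hypotheses} $\omega$. The first $m$ coordinates of $\omega$ are positive and form a vector of scales $\theta$. Let $\cC\subseteq\R^d\times\cH$ be convex and relatively closed, let $\rho:\cH\to[0,1]$ be log-concave, and let $\lambda>0$. Define
\[
z(\omega)=\operatorname*{arg\,min}_{z:\,(z,\omega)\in\cC}\|z\|_\theta,\qquad
V(\omega)=\lambda\|z(\omega)\|_\theta^2,\qquad
Z(\cC)=\int_\cH\rho\,e^{-V}d\omega ,
\]
with $V=\infty$ on empty fibers. The map $(z,\theta)\mapsto\|z\|_\theta^2$ is jointly convex, so $V$ is convex. We call $Z(\cC)$ the \emph{mass}. If it is positive, the \emph{center} $(\bar z,\bar\omega)$ is the mean of $(z(\omega),\omega)$ under the density $\rho e^{-V}/Z(\cC)$.

\begin{lemma}[Cutting lemma]\label{lem:cut}
Let $a(z,\omega)=\ip{g}{z}+b(\omega)$ with $b$ affine, and let $\mu=a(\bar z,\bar\omega)$. If $\mu>0$ and $\lambda\mu^2\ge8|g|_{\bar\theta}^2$, then
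\[
Z(\cC\cap\{a\le0\})\le\Big(1-\frac1{2e}\Big)Z(\cC)\le e^{-1/5}Z(\cC).
\]
\end{lemma}

The proof is in Appendix~\ref{app:cut}. For $g=0$, this is Gr\"unbaum's inequality for log-concave densities \cite{grunbaum,lovasz}, with a weaker constant. The new feature is that a cut in parameter space removes a constant fraction of a mass that is measured only in hyperparameter space. This keeps $d$ out of our bounds.

If the mass vanishes in one of the inner loops below, the remaining calls of that loop are spent idly. A zero gradient ends the whole computation.

\subsection{Arbitrary convex functions}
Inequality \eqref{eq:margin} constrains the pair $(x^\star,\theta)$. The constraint is not convex, because $|g|_\theta$ is concave in $\theta$. Algorithm~\ref{alg:search} replaces $|g|_\theta$ by a linear function of $\theta$. Its weight $\rho$ favors large radii, which ensures that the replacement never excludes the true pair.

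\begin{algorithm}[h]
\caption{Radius Search}\label{alg:search}
\begin{algorithmic}[1]
\State \textbf{Input:} $n\ge1$ and $B\ge2$.
\State $\cH\gets(0,2B)^m$, \ $\cC\gets\R^d\times\cH$, \ $\lambda\gets32m$, \ $\rho(\theta)\gets\prod_j(\theta_j/2B)^{11n}$.
\For{$\lceil400\,mn\log(2B)\rceil$ iterations}
\State Compute the center $(\bar z,\bar\theta)$ and query $g=\nabla f(\bar z)$.
\State Add to $\cC$ the constraint $\ip{g}{z-\bar z}+\dfrac{|g|_\theta^2}{2\sqrt m\,|g|_{\bar\theta}}\le0$.
\EndFor
\State \Return the best query.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:search}
Let $f$ be convex and differentiable. If some $\theta^\star\in[1/B,B]^m$ is $(n,\epsilon)$-admissible, then Algorithm~\ref{alg:search} returns an $\epsilon$-solution after $\cO(mn\log B)$ oracle calls.
\end{theorem}

The proof is in Appendix~\ref{app:search}. A geometric grid over the same range has $\Theta(\log B)^m$ points. Theorem~\ref{thm:lower} shows that the factor $m$ cannot be improved.

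\subsection{$(L_0,L_1)$-smooth functions}
Under \eqref{eq:descent}, a single failed step proves that the radii were too large. Algorithm~\ref{alg:accel} uses this test. It also treats the level $l$ of the Polyak step as one more unknown, so a hypothesis is now $\omega=(\theta,l)$. Each iteration tries one extrapolation and one clipped step from the best point $y$.

\begin{algorithm}[h]
\caption{Centered Polyak Method}\label{alg:accel}
\begin{algorithmic}[1]
\State \textbf{Input:} a budget $T=2^J\ge4$ and an already queried point $y$ with $f(y)\le f(0)$.
\For{phases $i=J-1,J-2,\dots,1$}
\State $k\gets T/2^i$, \ $N\gets\lceil T/i^2\rceil$, \ $\lambda\gets128/k^2$, \ $f_0\gets f(y)$.
\State $\cH\gets(0,e^{N/(200m)})^m\times(f_0-e^{N/200},f_0)$, \ $\cC\gets\R^d\times\cH$.
\For{$N$ iterations}
\State Compute the center $(\bar z,\bar\theta,\bar l)$ for the weight $\rho(\theta,l)=\Big(\dfrac{(f(y)-l)_+}{f_0-l}\Big)^k$.
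\State $g\gets\nabla f(y)$, \ $\delta\gets(f(y)-\bar l)/k$.
\State Query $x=y+\dfrac{\bar z-y}{k}$ and $x'=y-\dfrac{P_{\bar\theta}\,g}{5(\delta+|g|_{\bar\theta})}$.
\State Add to $\cC$ the constraint $f(x)+\ip{\nabla f(x)}{z-x}\le l$, and \eqref{eq:test} for $w=x$ and $w=x'$.
\State $y\gets$ the best of $y,x,x'$.
\EndFor
\EndFor
\State \Return $y$.
\end{algorithmic}
\end{algorithm}

With $D_w=f(y)-f(w)-\ip{\nabla f(w)}{y-w}\ge0$, the test is the following convex constraint on $(\theta,l)$:
\begin{equation}\label{eq:test}
|\nabla f(w)-g|_\theta^2\le2D_w\Big(\frac{f(y)-l}{k}+|g|_\theta\Big)+4D_w^2 .
\end{equation}

\begin{theorem}\label{thm:accel}
Let $f$ be convex, and let \eqref{eq:descent} hold at every point whose value is at most that of the input point. Algorithm~\ref{alg:accel} makes between $2T$ and $5T$ calls. There is an absolute constant $C$ such that it returns an $\epsilon$-solution whenever
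\[
T\ge C\left(\sqrt{\frac{L_0R^2}{\epsilon}}+\Big((L_1R\Lambda)^{2/3}+m\Lambda\Big)\log^2\Lambda\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:accel}. The algorithm uses none of the constants, so the bound holds for the best choice of $(\theta^\star,L_0,L_1)$.

\paragraph{Dependence on $L$:}
By Young's inequality, the bound is $\cO(\sqrt{L_0R^2/\epsilon}+L_1R)+\widetilde\cO(m)$. If $f$ is also $L$-smooth, as in \cite{takezawa}, then $f(0)-f^\star\le L\|x^\star\|^2/2$, so $L$ appears only inside logarithms in the additive term. The leading error term is $L_0R^2/T^2$. For Inexact Polyak Stepsize with a lower bound $l^\star$, it is $(L_0R^2+f^\star-l^\star)/\sqrt T$.

\paragraph{Separate constants for each layer:}
Suppose instead that the remainder in \eqref{eq:descent} is $\frac12\sum_j(L_{0,j}+L_{1,j}\|\nabla f(y)^{(j)}\|)\|h^{(j)}\|^2$, valid when all $L_{1,j}\|h^{(j)}\|\le1$. Conditions of this kind appear in \cite{crawshaw,gluon}. Take $1/\theta_j^\star=L_{0,j}/\epsilon+L_{1,j}^2$. Then $L_{0,j}\le\epsilon/\theta_j^\star$ and $L_{1,j}\|g^{(j)}\|\le|g|_{\theta^\star}/\theta_j^\star$, so \eqref{eq:descent} holds with constants $(\epsilon,1)$. With all $2m$ constants unknown, the complexity is
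\[
\cO\Big(\sqrt{\textstyle\sum_j(L_{0,j}/\epsilon+L_{1,j}^2)\,\|x^{\star(j)}\|^2}\Big)+\widetilde\cO(m).
\]

\subsection{Complexity for every exponent}
The \emph{combined method} queries $0$ and then alternates oracle calls between two streams.
\begin{itemize}
\item The first runs Algorithm~\ref{alg:search} with $(n,B)=(2^a,2^{2^b})$ for all integers $a,b\ge0$, in order of increasing $a+b$.
\item The second runs Algorithm~\ref{alg:accel} with $T=4,8,\dots$. Each run starts from the best point found so far by either stream.
\end{itemize}
Its only inputs are the initial point and the partition into layers.

\begin{theorem}\label{thm:main}
Let $f$ be convex and satisfy the normalized Assumption~\ref{as:p}, with $R\ge1$ and $\epsilon\le1/20$. The combined method finds an $\epsilon$-solution within
\[
\cO(R/\sqrt\epsilon)+\widetilde\cO(m)\ \text{ calls if } p\le1,\qquad
\cO(R/\sqrt\epsilon)+\widetilde\cO(mR^2)\ \text{ calls if } p>1 .
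\]
Conversely, let $R$ exceed a constant depending on $p$, and let the layers be wide enough. Then every deterministic method needs $\Omega(R/\sqrt\epsilon+m)$ calls if $p\le1$, and $\Omega_p(R/\sqrt\epsilon+mR^2)$ calls if $p>1$. This holds already on instances with $\Lambda=\cO_p(\log(mR/\epsilon))$.
\end{theorem}

Appendix~\ref{app:main} gives the proof. Known scales reduce to $m=1$ by a change of variables, and for $m=1$ our hard instances have a fixed $\theta^\star$. This gives Table~\ref{tab}.

\begin{table}[h]
\centering
\caption{Oracle complexity under the normalized Assumption~\ref{as:p}, up to logarithmic factors and constants depending on $p$. The upper left entry was known \cite{nemirovski,tyurin,everest}.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
 & $p\le1$ & $p>1$\\
\midrule
Known scales & $R/\sqrt\epsilon$ & $R/\sqrt\epsilon+R^2$\\
$m$ unknown scales & $R/\sqrt\epsilon+m$ & $R/\sqrt\epsilon+mR^2$\\
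\bottomrule
\end{tabular}
\end{table}

\section{Related work}
\paragraph{Clipping and generalized smoothness:}
Gorbunov et al.\ \cite{gorbunov} and Vankov et al.\ \cite{vankov} removed $L$ from the analysis of the Polyak stepsize in \cite{takezawa}. Accelerated methods appear in those papers and in \cite{tyurin}, which also treats superlinear growth. Borodich and Kovalev \cite{borodich} obtained $\cO(\sqrt{L_0R^2/\epsilon}+(L_1R)^3)$ with an adaptive stepsize. For known constants, Rudomanov et al.\ \cite{everest} proved the lower bound $\Omega(\sqrt{L_0R^2/\epsilon}+L_1R)$ and matched it up to a logarithm. They also obtained the term $(L_1R)^{2/3}\log^{2/3}(\Delta/\epsilon)$ for an initial gap $\Delta$. The norm is given in all these works. Our test \eqref{eq:test} is a form of the co-coercivity inequality in \cite[Lemma 2.7]{vankov}.

\paragraph{Learning the scales:}
The idea of cutting planes in the space of preconditioners is due to Kunstner et al.\ \cite{kunstner}. On smooth strongly convex problems, they match unaccelerated descent with the best diagonal preconditioner up to a factor $\sqrt{2d}$. Online learning offers other ways to compete with a preconditioner or a list of norms \cite{cutkosky,gao,radiant}, for bounded gradients or smooth objectives. Carmon and Hinder \cite{carmon} established a price of adaptivity in stochastic optimization, whereas Theorem~\ref{thm:lower} has no noise. Rescaled perceptron methods \cite{dunagan,dadush} learn a full change of variables at a cost polynomial in $d$. Theorem~\ref{thm:search} is a block version of that problem, with no dependence on $d$.

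\paragraph{Techniques:}
The extrapolation in Algorithm~\ref{alg:accel} follows accelerated level methods \cite{lan}. Lemma~\ref{lem:dom} is an averaged form of the optimality condition for an analytic center. The lower bounds use maxima of shifted linear functions \cite{nemirovski}, random directions \cite{woodworth}, and local smoothing \cite{guzman}. To these we add competing layers with sparse random offsets, which prevent a query from exploring many layers at once.

\section{Conclusion}
The cost of $m$ unknown clipping radii is additive up to $(L_0,L_1)$-smoothness. For every larger exponent, it multiplies the length of the initial phase by $m$, and up to logarithms it never does more. The observation of \cite{takezawa} that clipping can be tuned on the fly thus extends to many layers, and among power laws their assumption is the weakest under which it does.

These results count calls to an exact oracle. Our centers are integrals in $m$ or $m+1$ dimensions whose integrands involve quadratic programs. We claim no bound on running time and report no experiments. The factor $\Lambda$ includes the logarithm of the initial gap, which can be of order $L_1R$ when $L$ is not polynomially bounded. Whether this dependence can be removed for $p=1$ remains open.

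\begin{thebibliography}{99}\small
\bibitem{borodich} E.~Borodich and D.~Kovalev. Nesterov finds GRAAL: Optimal and adaptive gradient method for convex optimization. arXiv:2507.09823, 2025.
\bibitem{carmon} Y.~Carmon and O.~Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.
\bibitem{crawshaw} M.~Crawshaw, M.~Liu, F.~Orabona, W.~Zhang, and Z.~Zhuang. Robustness to unbounded smoothness of generalized SignSGD. NeurIPS, 2022.
\bibitem{cutkosky} A.~Cutkosky. Combining online learning guarantees. COLT, 2019.
\bibitem{dadush} D.~Dadush, L.~V\'egh, and G.~Zambelli. Rescaling algorithms for conic feasibility. \emph{Math.\ Oper.\ Res.}, 2020.
\bibitem{dunagan} J.~Dunagan and S.~Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. \emph{Math.\ Program.}, 2008.
\bibitem{gao} W.~Gao, Y.-C.~Chu, Y.~Ye, and M.~Udell. Gradient methods with online scaling. arXiv:2411.01803, 2024.
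\bibitem{gorbunov} E.~Gorbunov et al. Methods for convex $(L_0,L_1)$-smooth optimization: Clipping, acceleration, and adaptivity. arXiv:2409.14989, 2024.
\bibitem{grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J.\ Math.}, 1960.
\bibitem{guzman} C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J.\ Complexity}, 2015.
\bibitem{kunstner} F.~Kunstner, V.~S.~Portella, M.~Schmidt, and N.~Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. arXiv:2306.02527, 2023.
\bibitem{lan} G.~Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math.\ Program.}, 2015.
\bibitem{li} H.~Li, J.~Qian, Y.~Tian, A.~Rakhlin, and A.~Jadbabaie. Convex and non-convex optimization under generalized smoothness. NeurIPS, 2023.
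\bibitem{lovasz} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Struct.\ Algorithms}, 2007.
\bibitem{nemirovski} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci.\ Math.}, 1973.
\bibitem{radiant} The radiant dissent of gradient descent methods. arXiv:2612.12891, 2026.
\bibitem{gluon} A.~Riabinin, E.~Shulgin, K.~Gruntkowska, and P.~Richt\'arik. Gluon: Making Muon \& Scion great again! Preprint, 2025.
\bibitem{everest} M.~Rudomanov, I.~Fomin, A.~Gasnikov, and F.~Stonyakin. Descending Everest, Part I: Oracle complexity of convex optimization under $(L_0,L_1)$-smoothness. arXiv:2610.21461, 2026.
\bibitem{takezawa} Y.~Takezawa, H.~Bao, R.~Sato, K.~Niwa, and M.~Yamada. Parameter-free clipped gradient descent meets Polyak. NeurIPS, 2024. arXiv:2405.15010.
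\bibitem{tyurin} A.~Tyurin. Near-optimal convergence of accelerated gradient methods under generalized and $(L_0,L_1)$-smoothness. ICML, 2026. arXiv:2508.06884.
\bibitem{vankov} D.~Vankov, A.~Rodomanov, A.~Nedich, L.~Sankar, and S.~Stich. Optimizing $(L_0,L_1)$-smooth functions by gradient methods. arXiv:2410.10800, 2024.
\bibitem{woodworth} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
\bibitem{zhang} J.~Zhang, T.~He, S.~Sra, and A.~Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. ICLR, 2020.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We use the following smoothing of radius $\nu$. For a convex $G$-Lipschitz function $h$ on $\R^d$, let $\tilde h$ be its convolution with a product of even smooth probability densities of half-width $\nu/\sqrt d$. Then $\tilde h$ is smooth and convex, and $\tilde h(x)$ depends only on the values of $h$ within distance $\nu$ of $x$. For a fixed shape of the density,
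\begin{equation}\label{eq:moll}
h\le\tilde h\le h+G\nu,\qquad\|\nabla\tilde h\|\le G,\qquad\|\nabla^2\tilde h\|=\cO(Gd^{3/2}/\nu).
\end{equation}

\textbf{Random walls:}
Set
\[
S=mn,\quad A=200\sqrt n,\quad\gamma=\frac1{8m(S+1)},\quad\tau=\frac{\gamma}{4A},\quad D=\big\lceil2\tau^{-2}\log(40mS^2)\big\rceil .
\]
Write each layer as $x^{(j)}=(\xi_j,w_j)\in\R\times\R^D$. Layer $j$ has \emph{slots} $(j,s)$ for $1\le s\le S+1$, with offsets $b_s=\frac1{8m}+s\gamma\in(\frac1{8m},\frac1{4m}]$.

Each slot with $s\le S$ is \emph{occupied} with probability $1/m$ and carries a uniformly random unit vector $v_{j,s}\in\R^D$. The \emph{terminal} slot $(j,S+1)$ is always occupied and has $v_{j,S+1}=0$. Let $J$ be a uniformly random layer. All these choices are independent.

An occupied slot defines the \emph{wall} $x\mapsto\xi_j+\ip{v_{j,s}}{w_j}-b_s$. For a set $\cS$ of slots, let $h_\cS$ be the maximum of the walls in $\cS$ and the two functions
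\[
1-\textstyle\sum_j\xi_j,\qquad4\|x\|-A .
\]
Let $h_{\rm all}$ use all slots, and let $h$ use all slots except $(J,S+1)$. These functions are $G$-Lipschitz with $G=4\sqrt m$. We smooth them with radius $\nu=\gamma/(16G)$.

At every point, either $\sum_j\xi_j\le\frac12$ or some $\xi_j\ge\frac1{2m}$. In the second case, the terminal wall of layer $j$ is at least $\frac1{4m}$. Hence
\begin{equation}\label{eq:hall}
h_{\rm all}\ge\frac1{4m}\quad\text{everywhere.}
\end{equation}

\textbf{A simulated run:}
Below we fix two numbers $M,W\ge1$ that depend only on $m,n,p$. Run the method for $T\le S/20$ queries against the following oracle, which keeps a set $\cS_t$ of opened slots, with $\cS_0=\emptyset$. At the query $x_t$, give slot $(j,s)$ the \emph{score} $\xi_j-b_s$.
\begin{enumerate}
\item Open the unopened slots in order of decreasing score, breaking ties by a fixed rule, until an occupied one is found. Let $\kappa$ be its score.
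\item Open all remaining slots with score above $\kappa-\gamma$.
\item Answer with the value and gradient of $MW\tilde h_{\cS_t}$ at $x_t$.
\end{enumerate}
If no unopened slot remains, skip the first two steps.

The simulation does not involve $J$. Given its history, the contents of the unopened slots keep their original law. Step 1 therefore opens at most $m$ slots in expectation. Step 2 opens at most one slot per layer, because scores within a layer are $\gamma$ apart. Thus $\E|\cS_T|\le2mT\le mS/10$.

Each of the following events has probability at least $0.9$.
\begin{enumerate}
\item[(a)] \emph{The slot $(J,S+1)$ is never opened.} A terminal slot is opened only if all $S+1$ slots of its layer are. So the probability of failure is at most $\E|\cS_T|/(m(S+1))$.
\item[(b)] \emph{Layer $J$ has at most $10n$ occupied nonterminal slots.} This is Markov's inequality.
\item[(c)] \emph{At every query with $\|x_t\|\le A$, all slots outside $\cS_{t-1}$ have $|\ip{v_{j,s}}{w_j}|\le\gamma/4$. Moreover, $|\ip{v_{J,s}}{v_{J,s'}}|\le\tau\le\frac1{20n}$ for $s\ne s'$.} There are at most $2mS^2$ conditions. By concentration on the sphere, each fails with probability at most $2e^{-D\tau^2/2}$.
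\end{enumerate}
From now on, assume all three.

We claim that at $x_t$, every wall outside $\cS_t$ is at least $\gamma/2$ below $h_{\cS_t}$. If $\|x_t\|\le A$, the wall found in Step 1 is at least $\kappa-\gamma/4$, and the unopened walls are at most $\kappa-3\gamma/4$. If $\|x_t\|>A$, all walls are at most $2\|x_t\|$, whereas $4\|x_t\|-A\ge3\|x_t\|$. This proves the claim. Together with (a) and the Lipschitz bound, it gives
\begin{equation}\label{eq:hide}
h=h_{\rm all}=h_{\cS_t}\quad\text{within distance $2\nu$ of each $x_t$.}
\end{equation}

\textbf{The hidden ellipsoid:}
Let $v$ be the sum of the vectors in the occupied nonterminal slots of layer $J$. By (b) and (c), each of these vectors has inner product in $[\frac12,\frac32]$ with $v$. Let $x^\star$ equal $(3,-12v)$ in layer $J$ and $0$ elsewhere. Then $\|x^\star\|^2\le9+144\cdot15n$, so $\|x^\star\|\le47\sqrt n\le A/4$. Define
\[
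r=1+\frac p{p-1},\qquad\theta_J^\star=r^{-2},\qquad\theta_j^\star=(32mr)^{-2}\ \ (j\ne J),\qquad\cE=\{\|x-x^\star\|_{\theta^\star}\le r\}.
\]
The ellipsoid $\cE$ has semi-axes $1$ in layer $J$ and $\frac1{32m}$ in the other layers. On $\cE$:
\begin{itemize}
\item $1-\sum_j\xi_j\le-\frac12$ and $4\|x\|-A\le-8$;
\item the nonterminal walls of layer $J$ are at most $3-6+\sqrt2$;
\item the walls of the other layers are at most $\frac{\sqrt2}{32m}-\frac1{8m}$.
\end{itemize}
Hence $h\le-\frac1{16m}$ on $\cE$, and \eqref{eq:moll} gives
\begin{equation}\label{eq:neg}
\tilde h\le-\frac1{32m}\quad\text{on }\cE .
\end{equation}

\textbf{The function:}
Let $u(0)=0$ and $u'=\min\{1+u^p,\,2\sqrt{M(M-u)}\}$ until $u$ reaches $M$, and let $u=M$ afterwards. Then $u$ is $C^1$ and nondecreasing. It reaches $M$ by time
\[
\int_0^\infty\frac{ds}{1+s^p}+\int_0^M\frac{ds}{2\sqrt{M(M-s)}}\le r ,
\]
whatever $M$ is. Define $\sigma$ by $\sigma=0$ on $(-\infty,-1]$ and $\sigma''(t)=(1-|t|)_+$, so that $\sigma(t)=t$ for $t\ge1$. Put $W=100m^2rA$ and
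\[
\phi(x)=\frac1M\int_0^{\|x-x^\star\|_{\theta^\star}}u(s)\,ds,\qquad f=M\big[\phi+\sigma(W\tilde h-\phi)\big].
\]
The function $\phi$ is convex and $C^2$. The map $(a,b)\mapsto a+\sigma(b-a)$ is convex, $C^2$, and nondecreasing in each argument. So $f$ is convex and $C^2$.

By \eqref{eq:neg}, $W\tilde h-\phi<-1$ on $\cE$, so $f=M\phi$ near $\cE$. In particular, $x^\star$ minimizes $f$, $f^\star=0$, and $\|x^\star\|_{\theta^\star}^2\le47^2r^2n$.

By \eqref{eq:hall} and $4\|x\|-A\le h_{\rm all}(x)$, we have $\|x-x^\star\|\le\frac14h_{\rm all}(x)+\frac A2\le3mA\,h_{\rm all}(x)$. Therefore
\[
\phi(x)\le32mr\|x-x^\star\|\le96m^2rA\,h_{\rm all}(x).
\]
At a query, \eqref{eq:hide} gives $\tilde h(x_t)\ge h_{\rm all}(x_t)$. Hence $W\tilde h(x_t)-\phi(x_t)\ge mrA>1$, and so $f=MW\tilde h=MW\tilde h_{\cS_t}$ near $x_t$. The simulated answers are thus the true answers for $f$, and $f(x_t)\ge1$ for all $t$.

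\textbf{Smoothness:}
Measure derivatives in coordinates in which $\|\cdot\|_{\theta^\star}$ is Euclidean. At a point of $\cE$ at distance $s>0$ from $x^\star$, the gradient has norm $u(s)$. The eigenvalues of the Hessian are $u'(s)$ and $u(s)/s$, and both are at most $1+u(s)^p$. The bound extends to $x^\star$ by continuity.

Outside $\cE$, convexity along rays from $x^\star$ gives $|\nabla f|_{\theta^\star}\ge u(r)=M$. There, $\phi$ equals $\|x-x^\star\|_{\theta^\star}$ minus a constant, so its gradient and Hessian have norm at most $1$. We have
\[
\nabla^2f/M=(1-\sigma')\nabla^2\phi+\sigma'W\nabla^2\tilde h+\sigma''\,(W\nabla\tilde h-\nabla\phi)^{\otimes2}.
\]
All $\theta_j^\star\le1$, so the bounds \eqref{eq:moll} remain valid in these coordinates. The right side therefore has norm at most some $H\in[1,(2mn)^{\cO_p(1)}]$. This $H$ depends on neither $M$ nor the random choices. Choose $M=H^{1/(p-1)}$. Outside $\cE$, the Hessian then has norm at most $MH=M^p\le|\nabla f|_{\theta^\star}^p$. This proves (i).

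Claim (ii) holds with $L=(32mr)^2(1+M^p)$ and $f(0)\le L\|x^\star\|^2/2$. Finally, (a)--(c) hold together with probability at least $0.7$. By averaging, some fixed choice of $J$ and of the slot contents has this property over the randomness of the method alone. This proves (iii).\qed

\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}
We first check that the center exists. On the interior of $\{V<\infty\}$, the convex function $V$ is continuous. So is $z(\omega)$, since it is locally bounded, $\cC$ is relatively closed, and the minimizer is unique. Moreover, $\|z(\omega)\|e^{-V(\omega)}$ is bounded on $\cH$.

Expectations below refer to the density $\rho e^{-V}/Z(\cC)$. Let $X=a(z(\omega),\omega)$, so that $\E X=\mu$.

\textbf{The far side is heavy:}
Define $F(c)=Z(\cC\cap\{a\ge c\})/Z(\cC)$. The function
\[
(\omega,c)\mapsto\inf\{\lambda\|z\|_\theta^2:(z,\omega)\in\cC,\ a(z,\omega)\ge c\}
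\]
is convex. Marginals of log-concave functions are log-concave \cite{prekopa}, so $F$ is log-concave.

Where $X\ge c$, the added constraint does not change $V$. Hence $F(c)\ge\Pr(X\ge c)=:Q(c)$. For any random variable $X$, we have $\Pr(Q(X)\le t)\le t$ on $[0,1]$, and thus $\E\log Q(X)\ge\int_0^1\log t\,dt=-1$. Jensen's inequality gives
\[
\log F(\mu)\ge\E\log F(X)\ge-1 .
\]

\textbf{The two sides overlap little:}
Let $V_-,V_+\ge V$ be the functions associated with $\cC\cap\{a\le0\}$ and $\cC\cap\{a\ge\mu\}$. Suppose $g\ne0$. For $(z,\omega)\in\cC$, the projection inequality gives
\[
\lambda\|z\|_\theta^2\ge V(\omega)+\lambda\|z-z(\omega)\|_\theta^2\ge V(\omega)+\frac{\lambda\,(a(z,\omega)-X)^2}{|g|_\theta^2}.
\]
The number $X$ is at distance at least $\mu/2$ from one of the sets $(-\infty,0]$ and $[\mu,\infty)$. So $\max\{V_-,V_+\}\ge V+\lambda\mu^2/(4|g|_\theta^2)$. Since $e^{-t}\le1/(et)$,
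\[
e^{-(V_--V)}+e^{-(V_+-V)}\le1+\frac{4|g|_\theta^2}{e\lambda\mu^2}.
\]
This also holds for $g=0$, because then one of $V_\pm$ is infinite.

The quantity $|g|_\theta^2$ is linear in $\theta$, so its mean is $|g|_{\bar\theta}^2$. Taking expectations gives
\[
\frac{Z(\cC\cap\{a\le0\})}{Z(\cC)}+F(\mu)\le1+\frac1{2e}.
\]
Now use $F(\mu)\ge1/e$.\qed

\section{Proof of Theorem~\ref{thm:search}}\label{app:search}
\begin{lemma}\label{lem:dom}
In Algorithm~\ref{alg:search}, suppose that the mass is positive and $V(\theta^\star)\le32mn$. Then $\sum_j\theta_j^\star/\bar\theta_j\le4m$.
\end{lemma}
\begin{proof}
For $\eta\in(0,1)$, the map $\theta\mapsto\theta_\eta=(1-\eta)\theta+\eta\theta^\star$ sends $\cH$ into itself. Hence
\[
\int_\cH\rho(\theta_\eta)e^{-V(\theta_\eta)}d\theta\le(1-\eta)^{-m}Z(\cC).
\]
Since $V$ is convex and nonnegative, $V(\theta_\eta)\le V(\theta)+\eta V(\theta^\star)$. Therefore
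\[
\E\prod_j\Big(1-\eta+\eta\frac{\theta_j^\star}{\theta_j}\Big)^{11n}\le(1-\eta)^{-m}e^{\eta V(\theta^\star)} .
\]
The product is log-convex in $\theta$, and hence convex. By Jensen's inequality, its value at $\bar\theta$ obeys the same bound. Take logarithms, divide by $\eta$, and let $\eta\to0$. This gives
\[
11n\sum_j\big(\theta_j^\star/\bar\theta_j-1\big)\le m+V(\theta^\star)\le33mn.\qedhere
\]
\end{proof}

Suppose that no query is an $\epsilon$-solution. We show by induction that $\cC$ always contains $(x^\star,\theta)$ for all $0<\theta\le\theta^\star$. This is true initially.

If it is true before an iteration, then the mass is positive and $V(\theta^\star)\le32mn$. Lemma~\ref{lem:dom} gives $|g|_{\theta^\star}\le2\sqrt m\,|g|_{\bar\theta}$. For $\theta\le\theta^\star$, inequality \eqref{eq:margin} now yields
\[
\frac{|g|_\theta^2}{2\sqrt m\,|g|_{\bar\theta}}\le|g|_{\theta^\star}\le\ip{g}{\bar z-x^\star}.
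\]
So the new constraint holds at $(x^\star,\theta)$, which completes the induction.

The box $\prod_j[\theta_j^\star/2,\theta_j^\star]$ has volume at least $(2B)^{-m}$. On it, $V\le64mn$ and $\rho\ge(2B)^{-22mn}$. The mass therefore never falls below $(2B)^{-23mn}e^{-64mn}$. Initially it is at most $(2B)^m$.

Each constraint has $\mu=|g|_{\bar\theta}/(2\sqrt m)>0$ and $\lambda\mu^2=8|g|_{\bar\theta}^2$. By Lemma~\ref{lem:cut}, the number $T$ of iterations satisfies
\[
T/5\le24mn\log(2B)+64mn .
\]
Since $B\ge2$, this contradicts $T\ge400mn\log(2B)$.\qed

\section{Proof of Theorem~\ref{thm:accel}}\label{app:accel}
The weight $\rho$ takes values in $[0,1]$. It is log-concave, because for $l<f(y)\le f_0$,
\[
\frac{d^2}{dl^2}\log\frac{f(y)-l}{f_0-l}=\frac1{(f_0-l)^2}-\frac1{(f(y)-l)^2}\le0 .
\]
It vanishes for $l\ge f(y)$, so $\delta>0$. Adding constraints and lowering $f(y)$ can only reduce the mass.

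\begin{lemma}\label{lem:step}
Each iteration of Algorithm~\ref{alg:accel} multiplies the mass by at most $e^{-1/50}$.
\end{lemma}
\begin{proof}
Let $\pi\ge0$ be the decrease of $f(y)$ in the iteration. Below, $y$ is the point before the update, and $|\cdot|=|\cdot|_{\bar\theta}$.

\textbf{Case when $\pi\ge\delta/10$:}
Put $Y=f(y)-l$, which is positive almost surely and has mean $k\delta$. The weight is multiplied by $(1-\pi/Y)_+^k\le e^{-k\delta/(10Y)}$. By Markov's inequality, $Y\le2k\delta$ with probability at least $\frac12$. So the mass is multiplied by at most $\frac12+\frac12e^{-1/20}\le e^{-1/50}$.

\textbf{Case when $(\bar\theta,\bar l)$ violates a new test \eqref{eq:test}:}
The test has the form $q(\theta,l)\le0$ with $q$ convex. Apply Lemma~\ref{lem:cut}, with zero coefficient on $z$, to an affine minorant of $q$ that is exact at $(\bar\theta,\bar l)$.

\textbf{Remaining case:}
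We first bound $|g|$. Let $\eta=1/(5(\delta+|g|))$, $v=g-\nabla f(x')$, and $E=\ip{v}{y-x'}$. Convexity and the Cauchy--Schwarz inequality give $0\le D_{x'}\le E\le\eta|g||v|$. The test for $x'$ gives $|v|^2\le\frac{2E}{5\eta}+4E^2$. Since $\eta|g|\le\frac15$,
\[
E^2\le\tfrac25\eta|g|^2E+\tfrac4{25}E^2,\qquad\text{so}\qquad E\le\tfrac12\eta|g|^2 .
\]
It follows that
\[
\frac\delta{10}>f(y)-f(x')\ge\ip{\nabla f(x')}{y-x'}=\eta|g|^2-E\ge\frac{|g|^2}{10(\delta+|g|)} .
\]
Hence $|g|\le2\delta$. The test for $x$ then gives
\[
|\nabla f(x)|\le2\delta+\sqrt{6\delta D_x+4D_x^2}\le\tfrac72\delta+2D_x .
\]

Next we evaluate the linear constraint at the center. We have $\bar z-x=(k-1)(x-y)$ and $\ip{\nabla f(x)}{x-y}=D_x+f(x)-f(y)$. Using $f(x)\ge f(y)-\delta/10$ and $k\ge2$,
\begin{align*}
\mu&=f(x)+\ip{\nabla f(x)}{\bar z-x}-\bar l=k\delta+k\big(f(x)-f(y)\big)+(k-1)D_x\\
&\ge\tfrac9{10}k\delta+\tfrac12kD_x\ge\tfrac k4|\nabla f(x)| .
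\end{align*}
Thus $\mu>0$ and $\lambda\mu^2\ge8|\nabla f(x)|^2$, and Lemma~\ref{lem:cut} applies.
\end{proof}

\begin{lemma}\label{lem:phase}
There is an absolute constant $C_0\ge1$ such that, if a phase starts with gap $\Delta=f_0-f^\star$ and ends with gap $\Delta'>\epsilon$, then
\[
N\le C_0\Big(k\log\frac{2\Delta}{\Delta'}+\frac{L_0R^2}{k\Delta'}+\frac{L_1^2R^2}{k^2}+m\Lambda\Big).
\]
\end{lemma}
\begin{proof}
Let $s=\min\{R^2,\ L_1^{-2},\ \Delta'/(kL_0)\}$, which lies in $[e^{-2\Lambda}/k,\,e^{2\Lambda}]$. Consider the box
\[
\mathcal B=\prod_j\Big[\frac{s\theta_j^\star}4,\frac{s\theta_j^\star}2\Big]\times\Big[f^\star,f^\star+\frac{\Delta'}2\Big].
\]
If $\mathcal B\not\subseteq\cH$, then $N\le600m\Lambda$ and we are done. So assume $\mathcal B\subseteq\cH$, and fix $(\theta,l)\in\mathcal B$. We claim that $(x^\star,\theta,l)$ satisfies every constraint of the phase. The linear constraints hold by convexity, as $l\ge f^\star$.

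For the tests, fix an iteration and put $H=(f(y)-l)/k+|g|_\theta$. We have
\[
\|h\|_{\theta^\star}^2\le\frac s2\|h\|_\theta^2,\qquad|g|_{\theta^\star}\le\frac2{\sqrt s}|g|_\theta,\qquad\frac{sL_0}2\le\frac{\Delta'}{2k}\le\frac{f(y)-l}k,\qquad L_1\sqrt s\le1 .
\]
So \eqref{eq:descent} gives $f(y+h)\le f(y)+\ip gh+\frac H2\|h\|_\theta^2$ whenever $\|h\|_\theta\le1$.

Let $v=g-\nabla f(w)$, which we may assume is nonzero. Take $h=-tP_\theta v/|v|_\theta$, and bound $f(y+h)$ from below by the tangent plane at $w$. This yields
\[
D_w\ge t|v|_\theta-Ht^2/2\qquad\text{for all }t\in[0,1].
\]
If $|v|_\theta\le H$, the choice $t=|v|_\theta/H$ gives $|v|_\theta^2\le2D_wH$. Otherwise, $t=1$ gives $|v|_\theta\le2D_w$. In both cases \eqref{eq:test} holds, and the claim follows.

At the end of the phase, we therefore have on $\mathcal B$
\[
\rho\ge\Big(\frac{\Delta'}{2\Delta}\Big)^k,\qquad V\le\frac{512R^2}{k^2s}\le512\Big(1+\frac{L_1^2R^2}{k^2}+\frac{L_0R^2}{k\Delta'}\Big).
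\]
Also, $-\log\operatorname{vol}\mathcal B\le\cO(m\Lambda)+m\log k\le\cO(m\Lambda)+k$, because $m\log k\le m\log m+k$.

On the other hand, the initial mass is at most $\operatorname{vol}\cH=e^{N/100}$. By Lemma~\ref{lem:step}, the final mass is at most $e^{-N/100}$. Comparing the two bounds on the final mass, and using $k\le2k\log(2\Delta/\Delta')$, proves the lemma.
\end{proof}

\textbf{Combining the phases:}
The number of calls is $2\sum_{i<J}\lceil T/i^2\rceil\in[2T,5T]$. Suppose that the output is not an $\epsilon$-solution. Let $\Delta_{i+1}$ and $\Delta_i$ be the gaps before and after phase $i$. All of them lie in $(\epsilon,e^\Lambda]$.

Fix an absolute constant $i_0$ such that $2^i/i^2\ge3C_0\log16$ for all $i\ge i_0$. Let $i_1\ge i_0$ be the least index with $2^{i_1}/i_1^2>9C_0\Lambda$. Then $i_1=\cO(\log\Lambda)$ and $2^{i_1}=\cO(\Lambda\log^2\Lambda)$. For $C$ large enough, the condition on $T$ ensures that $i_1\le J-1$ and
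\[
C_0\Big(\frac{4^iL_1^2R^2}{T^2}+m\Lambda\Big)\le\frac T{3i^2}\qquad\text{for all }i\le i_1 .
\]
By Lemma~\ref{lem:phase}, each phase $i\le i_1$ then satisfies
\[
\log\frac{2\Delta_{i+1}}{\Delta_i}\ge\frac{2^i}{3C_0i^2}\qquad\text{or}\qquad\Delta_i\le U_i:=\frac{3C_0\,i^22^iL_0R^2}{T^2}.
\]
For $i=i_1$, the first alternative is impossible, since the logarithm is at most $3\Lambda$. For $i_0\le i<i_1$, it implies $\Delta_i\le\Delta_{i+1}/8$. As $U_{i+1}\le8U_i$, downward induction gives
\[
\Delta_{i_0}\le U_{i_0}=\cO(L_0R^2/T^2).
\]
For $C$ large enough, this is at most $\epsilon$, a contradiction.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{lemma}\label{lem:local}
Let $f$ be convex and satisfy the normalized Assumption~\ref{as:p}. If $f(y)-f^\star<1/16$, then
\begin{equation}\label{eq:local}
f(y+h)\le f(y)+\ip{\nabla f(y)}h+\|h\|_{\theta^\star}^2\qquad\text{for }\|h\|_{\theta^\star}\le1/4 .
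\end{equation}
In particular, \eqref{eq:descent} holds at such $y$ with constants $(2,4)$, and $\epsilon\theta^\star$ is $(R^2/\epsilon,\epsilon)$-admissible for $\epsilon\le1/16$.
\end{lemma}
\begin{proof}
Wherever $|\nabla f|_{\theta^\star}\le1$, the Hessian has norm at most $2$. Suppose $|\nabla f(y)|_{\theta^\star}\le\frac12$. Then the gradient norm stays at most $1$ within distance $\frac14$ of $y$, and \eqref{eq:local} follows.

Suppose instead that $|\nabla f(y)|_{\theta^\star}>\frac12$. Some $y'$ on the segment from $x^\star$ to $y$ has gradient norm exactly $\frac12$, and $f(y')\le f(y)$. By \eqref{eq:local} at $y'$, a steepest descent step of length $\frac14$ lowers $f$ by at least $\frac1{16}$. This contradicts $f(y)-f^\star<\frac1{16}$.

For admissibility, apply \eqref{eq:local} at $y=x^\star$.
\end{proof}

\begin{lemma}\label{lem:m}
For every deterministic method making at most $m-1$ queries, there are a smooth convex $f$ and scales $\theta^\star$ with $\ip{\nabla^2f(x)h}h\le\|h\|_{\theta^\star}^2$ and $\|x^\star\|_{\theta^\star}=1$, such that every query has gap at least $1/16$. The numbers $\theta_j^\star$, $1/\theta_j^\star$ and $f(0)-f^\star$ are polynomially bounded in $m$.
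\end{lemma}
\begin{proof}
The function uses one coordinate $\xi_j$ of each layer. Let $\gamma=1/(8m^2)$, and assume that there are exactly $m-1$ queries. At query $t$, choose a not yet chosen layer $j$ with the largest $\xi_j$, and set $b_j=\frac1{8m}+t\gamma$. Let $J$ be the layer that is never chosen. With smoothing radius $\gamma/8$ in $\R^m$, define
\[
q(\xi)=\max\Big\{0,\ \max_{j\ne J}(\xi_j-b_j)\Big\},\qquad f=\tfrac14\Big(1-\sum_j\xi_j\Big)^2+m\tilde q .
\]
At query $t$, the terms chosen later are at least $\gamma$ below the term chosen at time $t$. They do not affect the answer, so the construction is consistent.

At every query, $\max_{j\ne J}\xi_j=\max_j\xi_j$. Hence either $\sum_j\xi_j\le\frac12$ or $q\ge\frac1{4m}$, and in both cases $f\ge\frac1{16}$. On the other hand, $f\ge0$, and $f$ vanishes at the $J$th unit vector.

The quadratic term has Hessian form $\frac12(\sum_jh_j)^2\le h_J^2+m\sum_{j\ne J}h_j^2$. The function $\tilde q$ does not depend on $\xi_J$, and its Hessian is polynomially bounded by \eqref{eq:moll}. So we can take $\theta_J^\star=1$ and the other scales inverse polynomial in $m$.
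\end{proof}

\textbf{Upper bound for $p\le1$:}
Since $1+s^p\le2+s$, inequality \eqref{eq:descent} holds everywhere with constants $(4,2)$. Apply Theorem~\ref{thm:accel} to the second stream, and use $(R\Lambda)^{2/3}\log^2\Lambda\le R+\Lambda^2\log^6\Lambda$.

\textbf{Upper bound for $p>1$:}
By Lemma~\ref{lem:local}, $\theta^\star/20$ is $(20R^2,1/20)$-admissible. The runs of the first stream with $a+b\le K$ cost $\cO(mK2^K)$ calls in total. By Theorem~\ref{thm:search}, this stream finds a point with gap at most $1/20$ within $T_1=\cO(mR^2\Lambda^2)$ calls.

By Lemma~\ref{lem:local}, Theorem~\ref{thm:accel} applies with constants $(2,4)$ to every later run of the second stream. Such a run succeeds once its budget reaches some $T_2=\cO(R/\sqrt\epsilon)+\widetilde\cO(m)$. The budgets double, so a successful run ends within $\cO(T_1+T_2)$ calls.

\textbf{Lower bounds:}
A convex $C^2$ function that is $1$-smooth in the norm $\|\cdot\|_{\theta^\star}$ satisfies the normalized assumption for every $p$. In large dimension, deterministic methods need $\Omega(R/\sqrt\epsilon)$ calls already on $1$-smooth convex quadratics \cite{nemirovski}. Lemma~\ref{lem:m} gives $\Omega(m)$. For $p>1$, Theorem~\ref{thm:lower} with $n=\lfloor R^2/C_p\rfloor$ gives $\Omega_p(mR^2)$. These instances can be padded with unused coordinates to common layer widths. The maximum of the applicable bounds is within a constant factor of their sum.\qed

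\end{document}
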